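# LedgerMarket: Optimal-Loss Parlay Market Making with Near-Quadratic State

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker for all parlays on $M$ events must limit both its losses and the state it carries. The joint logarithmic market scoring rule with liquidity $b$ loses at most $bM\ln 2$, but its state grows with every new contract traded. ParlayMarket keeps $O(M^2)$ parameters, but its loss bound is quadratic in $M$ and has a term linear in the number of trades $T$. We introduce ***LedgerMarket***, which quotes coherent prices, stores $O(M^2\log MT)$ trades and runs in polynomial space. Suppose informed traders arrive at random, at rates known up to a constant factor, and the true law is a pairwise or Gaussian score model. Then the expected loss is at most $(1+\varepsilon)bM\ln2+O(b)$, with no steady-state term and no weak-correlation assumption. When all parlays trade at equal rates, we determine the minimax loss, including its leading constant, and attain it within a factor $1+\varepsilon+o(1)$. Over polynomial horizons it is $\Theta(b\log^2M)$. Further lower bounds show that deterministic market makers need quadratic memory and that random arrival cannot be dropped. Our mechanism takes exponential time.

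## 1 Introduction

**Joint contracts.** A parlay pays when all of its legs occur, so its price carries information about dependence between events. With $M$ events there are $2^M-1$ such contracts. Most are thinly traded, which makes them natural candidates for an automated market maker.

**The capital problem.** Informed traders profit from every mispriced contract. Rana, Nadkarni, Moshrefi and Viswanath [17] limit these profits by pricing everything from one Ising model, trained by gradient steps of size $\eta$. For their mechanism, ParlayMarket, with all parlays traded at equal rates and correlation strength $\rho$, they give the bound
$$\mathbb E[L_T]=O(b\rho^2M^2/\eta)+O(b\eta T)$$
on the loss over $T$ trades. They also argue that quadratic loss is unavoidable under dense dependence.

**The state problem.** Hanson's joint logarithmic market scoring rule (LMSR) loses only $bM\ln2$ [7]. However, it keeps a position for every contract ever traded. Any quadratic barrier would therefore have to be a cost of keeping the state small. We ask whether there is such a cost.

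**Our contributions.** We show that a near-quadratic number of stored trades suffices for essentially optimal loss.

1. *Linear loss.* For any arrival rates, LedgerMarket loses at most $(1+\varepsilon)bM\ln2+O(b)$ in expectation. This meets the linear target that [17] names as ideal.
2. *The optimal loss in the complete-parlay regime.* In the regime analyzed in [17], the minimax loss is asymptotically $b\ln\sum_{j\le\log_2T}\binom Mj$. LedgerMarket attains it within a factor $1+\varepsilon+o(1)$.
3. *Global convergence.* The expected absolute pricing errors of all $T$ trades sum to $O(M^2\log MT)$. No curvature condition or warm start is needed.
4. *Limits.* For deterministic market makers, subquadratic memory forces loss linear in $T$. Under adversarial arrival, a coherent one with $m$ bits can be made to lose order $b\sqrt{T/m}$.

| Mechanism | State | Expected loss |
|---|---|---|
| Joint LMSR [7] | up to $\min(T,2^M)$ positions | $bM\ln 2$ |
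| ParlayMarket [17] | $O(M^2)$ real parameters | $O(b\rho^2M^2/\eta+b\eta T)$ |
| LOPMM [15] | a block for each subset of a traded parlay | $O(bM)$ under local dependence |
| LedgerMarket | $O(M^2\log MT)$ trades | $(1+\varepsilon)bM\ln2+O(b)$ |
| LedgerMarket, equal rates | $O(M^2\log MT)$ trades | $O(b\min\{M,\log T\log M\})$ |

**Paper overview.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 explains why two natural designs fall short. Section 5 presents the mechanism and its guarantees, and Section 6 states the limitations. Proofs are in Appendix A.

## 2 Background and Related Work

**Cost-function market makers.** The LMSR and its loss bound are due to Hanson [7]. Its prices are #P-hard to compute even for two-leg conjunctions [5]. Markets whose state lies in an exponential family are studied in [1].

**Parlay markets.** Our model comes from [17], as does the idea of internal *shadow* updates that involve no payment. The later LOPMM [15] keeps one book per set of legs and shares parameters between books. It is fast on short parlays. Its worst-case loss is $O(M^2)$ under a low-order flow condition, and its expected loss is $O(M)$ when each event carries bounded interaction information. Our bounds allow long parlays and dense dependence.

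**Online inference.** We use several established ideas. Lemma A.1 is a form of Csiszár's Pythagorean identity [6], and maximum-entropy weights give mistake bounds in [13]. Retaining only surprising observations underlies the halving algorithm [12] and the query mechanisms of [8, 18]. Covering and packing bounds for cumulative log loss appear in [2, 9, 19]. Related memory barriers against adaptive adversaries appear in [11, 16]. What we add is a penalty that pays for discarded trades, together with an inequality (Lemma A.3) showing that it costs only an $\varepsilon$ fraction of the subsidy.

## 3 Model and Design Objectives

### 3.1 Market Setting

The outcome $X\in\{0,1\}^M$ has unknown law $P^*$. A non-empty set $S\subseteq[M]$ names the contract with payoff $f_S(x)=\prod_{i\in S}x_i$. For a law $P$, write $P(S)=\mathbb E_Pf_S$. A market maker is *coherent* if in each round $t$ its quotes are the numbers $Q_t(S)$ for a single law $Q_t$.

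We treat two classes of laws.

- $\mathcal P_B$ consists of the pairwise laws $P(x)\propto\exp(\sum_i\theta_ix_i+\sum_{i<j}W_{ij}x_ix_j)$ with $|W_{ij}|\le B$. The fields $\theta_i$ are arbitrary, and a field $\pm\infty$ fixes its coordinate.
- $\mathcal G$ consists of the Gaussian score laws $X_i=\mathbf 1[G_i>k_i]$. Here $G$ is a centered Gaussian vector with unit variances and any correlation matrix, and $k_i\in[-\infty,\infty]$.

Both classes contain all point masses.

### 3.2 Trader Model and Interface

The market maker knows $T\ge3$ and a probability vector $\lambda$ on contracts. In round $t$ a contract $S_t$ arrives, with
$$\lambda_S/\kappa\le\Pr(S_t=S\mid\text{past})\le\kappa\lambda_S \tag{1}$$
for a known constant $\kappa\ge1$. The arrivals are independent of the realization $X$. The *complete-parlay regime* of [17] has $\lambda$ uniform and $\kappa=1$.

Traders are informed, as in the theoretical results of [17]. The trader moves a two-outcome LMSR of liquidity $b$ from $q_t=Q_t(S_t)$ to $p_t=P^*(S_t)$. The market maker loses $b\ln(p_t/q_t)$ if the contract pays, and $b\ln\frac{1-p_t}{1-q_t}$ otherwise. Writing $\mathrm{kl}$ for binary relative entropy,
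$$\mathbb E[L_T]=b\,\mathbb E\sum_{t\le T}\mathrm{kl}(p_t\|q_t).$$

Call $P^*$ *admissible* if it agrees with some member of $\mathcal P_B\cup\mathcal G$ on all contracts with $\lambda_S>0$. The loss analysis of [17] also uses agreement with a pairwise law on traded contracts, in its Lemma 4. If only one- and two-leg contracts trade, every law whose moment-matched pairwise approximation lies in $\mathcal P_B$ is admissible.

### 3.3 Design Objectives

We adopt the three objectives of [17]: comparable liquidity, controlled loss and information aggregation. The first carries over unchanged, since every contract trades through the same interface with the same $b$. We add a fourth: all memory, including scratch space, should be polynomial in $M$ and $\log T$.

## 4 Baseline Designs

### 4.1 The Joint LMSR

A trade on $S$ multiplies the joint law by a factor $\exp(a f_S)$. The state remains pairwise while $|S|\le2$, but each new longer parlay adds a term. Resetting the market every $n$ trades bounds the state, but weakens the loss bound to $\lceil T/n\rceil\,bM\ln2$.

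### 4.2 Eliminating Candidate Models

One can instead quote a mixture of candidate models and store only the trades that refute many of them. Two difficulties arise. The usual analysis charges the logarithm of the number of candidates, which is at least quadratic in $M$. Also, a discarded trade may still cause a small loss. If the quotes do not change, that loss recurs indefinitely.

## 5 LedgerMarket

Fix $\varepsilon\in(0,1]$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and $\kappa$.

### 5.1 Architecture

**Candidates.** Let the tolerance $\delta\le1/4$ be a power of $1/2$. Take a finite list of laws $(R_h)_{h\in\mathcal H}$ and a number $D\ge\max(1,\ln|\mathcal H|)$. The analysis needs only the following hypothesis.

> **(H)** Some $h^*\in\mathcal H$ has $|R_{h^*}(S)-P^*(S)|\le\delta/2$ whenever $\lambda_S>0$.

By Lemma A.5, a list with $D=O(M^2\ln(M(B+1)/\delta))$ gives (H) for every admissible law. It also gives (H) for every law whose traded prices are within $\delta/4$ of an admissible one. The *standard tuning* uses this list and the largest allowed $\delta\le1/(T\ln T)$. The abstract and introduction treat $B$ as polynomial in $M$.

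**Rounding outcomes.** Put $d_\lambda(x,y)=\lambda\{S:f_S(x)\ne f_S(y)\}$. Choose a set $Y$ of outcomes containing the constant vectors $\mathbf 0$ and $\mathbf 1$, and a map $g:\{0,1\}^M\to Y$ with $d_\lambda(x,g(x))\le\delta$ for all $x$. Let $K=\ln|Y|$. The identity map is always allowed and gives $K=M\ln2$.

Let $U$ be uniform on $\{\mathbf 0,\mathbf 1\}$, let $g(R_h)$ be the image of $R_h$ under $g$, and set
$$P_h=(1-2\delta)\,g(R_h)+2\delta U,\qquad e_h(S)=|P_h(S)-R_h(S)|.$$
Then
$$\delta\le P_h(S)\le1-\delta,\qquad \sum_S\lambda_Se_h(S)\le2\delta. \tag{2}$$

**Constants.** Set
$$\Lambda=2\ln(1/\delta),\quad \xi=\Lambda\delta,\quad \alpha=\frac\varepsilon5,\quad \omega=\frac{\alpha}{2\kappa^2},\quad \gamma=\frac\omega8e^{-2/\omega},$$
$$\beta=\frac{\alpha(K+\xi T)}D,\qquad \tau=\gamma\beta,\qquad n^*=\Big\lceil\frac{10\kappa D}{\alpha^2\gamma}\Big\rceil=O(D).$$

**The belief state.** For a probability vector $\nu$ on $\mathcal H$, let $Q_\nu=\sum_h\nu(h)P_h$. Given costs $c:\mathcal H\to[0,\infty]$, not all infinite, define
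$$J_c(\nu)=\mathrm{KL}(Q_\nu\|\mathrm{Unif}_Y)+\beta\,\mathrm{KL}(\nu\|\mathrm{Unif}_{\mathcal H})+\mathbb E_\nu c .$$
Let $F(c)\ge0$ be the minimum value, which we call the *potential*. Let $\nu_c$ be the minimizer and $Q_c=Q_{\nu_c}$. The first term of $J_c$ will pay for monetary loss, and the second will limit the number of stored trades.

**Shadow penalties.** Let $c^\circ$ be the costs just after the last stored trade, and $t^\circ$ the time of that trade. Both are initially zero. Write $\nu^\circ=\nu_{c^\circ}$ and $Q^\circ=Q_{c^\circ}$, and define
$$w_h(S)=\Big(1-3\,\nu^\circ\{h':|R_{h'}(S)-R_h(S)|\le2\delta\}\Big)_+,$$
$$u_h(S)=w_h(S)\big[\mathrm{kl}(P_h(S)\|Q^\circ(S))+\beta\big],\qquad r(h)=\frac\alpha\kappa\sum_S\lambda_Su_h(S).$$
Thus $r(h)$ measures how much surprise candidate $h$ predicts in the next round. Each round, we charge $h$ this amount.

**Updates.** Round $t$ proceeds as follows.

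1. Put $c_t=c^\circ+(t-t^\circ)r$ and quote $Q_t=Q_{c_t}$.
2. Observe $(S_t,p_t)$ and round $p_t$ to the nearest multiple $\hat p_t$ of $\delta$. Let $A_t=\{h:|R_h(S_t)-\hat p_t|\le\delta\}$.
3. Put $c_t^+(h)=c_t(h)+\Lambda e_h(S_t)$ for $h\in A_t$, and $c_t^+(h)=\infty$ otherwise. Let $G_t=F(c_t^+)-F(c^\circ)$.
4. If $G_t\ge\tau$, *store* the trade: append $(t,S_t,\hat p_t)$ to the ledger and set $c^\circ=c_t^+$ and $t^\circ=t$. If $G_t<\tau/2$, *discard* it. Between these values either action is allowed, so an approximation of $G_t$ suffices.
5. If the ledger has $n^*$ entries, erase it and set $c^\circ=0$ and $t^\circ=t$.

Under (H), $h^*\in A_t$ in every round, so the potential stays finite. The ledger, the time of the last erasure and the clock determine all costs and quotes. Nothing else is kept.

**Proposition 1 (State and space).** *LedgerMarket is deterministic and coherent, and holds at most $n^*=O(D)$ trades. Under the standard tuning, suppose $\lambda$ and $g$ are computable in polynomial space. Then its updates, and its quotes to precision $2^{-j}$, are computable in space $\mathrm{poly}(M,\log(B+2),\log T,j)$.*

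### 5.2 Convergence to the True Prices

**Theorem 2 (Global convergence).** *Under (1) and (H),*
$$\mathbb E\sum_{t\le T}|q_t-p_t|=O(D+\delta T).$$

Under the standard tuning, the average absolute error is therefore $O(M^2\ln(M(B+1)T)/T)$. The bound covers parlays of every length.

### 5.3 Loss Bounds

Our main result bounds the loss in terms of $K$. The size of the candidate list affects only the memory.

**Theorem 3 (Loss).** *Under (1) and (H),*
$$\mathbb E[L_T]\le(1+\varepsilon)\,bK+54\,\kappa\,b\,T\delta\ln(1/\delta).$$
*In particular, with the standard tuning and $g$ the identity, every admissible $P^*$ and every $\lambda$ give*
$$\mathbb E[L_T]\le(1+\varepsilon)\,bM\ln2+O(b).$$

**Why shadow penalties matter.** A stored trade raises the potential by at least its loss, up to rounding. On a discarded trade, the mispricing comes from a small minority of candidates. Their shadow penalties raise the potential by enough to cover that loss in expectation. The true candidate is also charged, but the surprises it predicts do occur at the predicted rate. Its expected charge is therefore at most about an $\alpha$ fraction of the total rise in potential.

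**The complete-parlay regime.** Let $V(k)=\ln\sum_{j=0}^k\binom Mj$ and $\ell=\lfloor\log_2T\rfloor$.

**Corollary 4 (Complete-parlay loss).** *Consider the complete-parlay regime with $M\ge2$ and admissible $P^*$. An explicit choice of $g$ gives $\mathbb E[L_T]=O(b\min\{M,\log T\log M\})$. If $M\to\infty$ and $\log T/\log\log M\to\infty$, then*
$$\mathbb E[L_T]\le(1+\varepsilon+o(1))\,bV(\ell),$$
*while every market maker has expected loss at least $(1-o(1))\,bV(\ell)$ for some admissible law.*

For $T=M^c$ we have $V(\ell)\sim\log_2T\cdot\ln M$. Once $\ell\ge M/2$, it is $M\ln2-O(1)$. The loss is small at short horizons because a uniformly random parlay is long, so it is likely to pay only if few events fail.

**Quoting one pairwise model.** LedgerMarket quotes a mixture. A single Ising model, with a small price floor, costs one more logarithm.

**Corollary 5.** *Under (1), if $P^*\in\mathcal P_B$, there is a market maker with the same ledger that always quotes a law $(1-2\delta)P+2\delta U$ with $P$ pairwise, and has $\mathbb E[L_T]=O(bM\log T)$.*

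### 5.4 Information-Theoretic Optimality

The next bound is the standard packing argument (compare [9]). It applies to all market makers, including randomized and incoherent ones with unlimited memory.

**Proposition 6 (Capital).** *Let arrivals be i.i.d. from $\lambda$, and let $Z$ be a set of outcomes at pairwise $d_\lambda$-distance at least $\zeta$. For every market maker, some point mass on $Z$ gives*
$$\mathbb E[L_T]\ge b\ln|Z|-b\ln(1+|Z|e^{-\zeta T}).$$

If each base market has rate at least $\zeta$ and $T\ge M/\zeta$, this gives $b(M-1)\ln2$. So the constant $\ln 2$ in Theorem 3 is optimal.

For a general $\lambda$, take $Z$ to be a maximal $\delta$-separated set and let $g$ map each outcome to a nearest point of $Z$. Then $K\le\ln(|Z|+2)$. Under the standard tuning, our loss over $T$ rounds is thus at most $1+\varepsilon$ times the minimax loss over $\lceil M/\delta\rceil=O(MT\log T)$ rounds, plus $O(b)$.

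The $\Omega(bM^2)$ barrier proposed in [17, Section 5.4] therefore does not hold, even with a near-quadratic ledger. The sign family considered there does give a quadratic bound on memory. In the next two results, a market maker *has $m$ bits* if it has at most $2^m$ states, counting its clock, and its state determines its quotes.

**Proposition 7 (Memory).** *Let $M\ge2$, and let arrivals be i.i.d. uniform on the one- and two-leg contracts. A deterministic market maker with at most $\binom M2/8$ bits has expected loss $\Omega(bT/M^4)$ for some law in $\mathcal P_1$.*

For these arrivals a ledger entry takes $O(\log MT)$ bits, so our state size is optimal up to logarithmic factors.

### 5.5 Random Arrival Is Essential

**Proposition 8.** *Let $N=2^n$ with $3\le n\le M/2$. For every deterministic coherent market maker with $m\ge1$ bits, there are a law in $\mathcal G$ and a sequence of $T$ contracts with*
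$$\mathbb E[L_T]\ge b\min\Big\{\frac T{36N},\ \frac N{128m}\Big\}.$$

Choosing $N$ of order $\sqrt{Tm}$ gives $\Omega(b\sqrt{T/m})$ whenever $64\le Tm\le2^{M-1}$. The joint LMSR loses at most $bM\ln2$ on the same sequence.

## 6 Conclusion and Limitations

Under random informed flow, a coherent parlay market maker can discard all but a near-quadratic number of trades and still have essentially optimal loss. Dense pairwise dependence requires quadratic memory, but only linear expected loss.

These are guarantees about capital and space. LedgerMarket sums over exponentially many candidates, so it is much slower than the mechanisms of [15, 17], and we report no experiments. The constant in the ledger size is $e^{O(\kappa^2/\varepsilon)}$, and naming a long parlay in the ledger can take $M$ bits. The mechanism needs the horizon and approximate arrival rates in advance. Our bounds hold in expectation, for a fixed law and informed traders. They do not cover moving scores, noise traders or strategic traders.

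## References

1. J. Abernethy, S. Kutty, S. Lahaie, R. Sami. Information aggregation in exponential family markets. EC, 2014.
2. A. Bhatt, Y.-H. Kim. Sequential prediction under log-loss with side information. arXiv:2102.06855, 2021.
3. L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. Y. Chen, L. Fortnow, N. Lambert, D. Pennock, J. Wortman. Complexity of combinatorial market makers. EC, 2008.
6. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
7. R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
8. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
9. D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
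10. S. G. Hoggar. Chromatic polynomials and logarithmic concavity. *J. Combin. Theory B*, 1974.
11. M. Stoeckl. Streaming algorithms for the missing item finding problem. SODA, 2023.
12. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
13. P. Long, X. Wu. Mistake bounds for maximum entropy discrimination. NIPS, 2004.
14. H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
15. N. Moshrefi, R. Rana, P. Viswanath. LOPMM: A low-order parlay market maker. arXiv:2607.18299, 2026.
16. B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
17. R. Rana, V. Nadkarni, N. Moshrefi, P. Viswanath. ParlayMarket: Automated market making for parlay-style joint contracts. AFT, 2026. arXiv:2603.22596.
18. A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.
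19. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Mathematical Proofs

We set $b=1$. Standard facts about relative entropy can be found in [4].

### A.1 Supporting Lemmas

For $q\in[\delta,1-\delta]$ and $p,p'\in[0,1]$,
$$|\mathrm{kl}(p\|q)-\mathrm{kl}(p'\|q)|\le\Lambda|p-p'|+\xi. \tag{3}$$
To see this, put $z=|p-p'|$. The cross-entropy changes by at most $z\ln(1/\delta)$. The binary entropy changes by at most the binary entropy of $z$, which is at most $z\ln(1/\delta)-\ln(1-\delta)\le z\ln(1/\delta)+2\delta$.

**Lemma A.1.** *If $\mathbb E_\nu c<\infty$, then $J_c(\nu)-F(c)=\mathrm{KL}(Q_\nu\|Q_c)+\beta\,\mathrm{KL}(\nu\|\nu_c)$. Hence for $c'\ge c$,*
$$F(c')-F(c)=\mathrm{KL}(Q_{c'}\|Q_c)+\beta\,\mathrm{KL}(\nu_{c'}\|\nu_c)+\mathbb E_{\nu_{c'}}(c'-c).$$

*Proof.* Work on the simplex over $\{h:c(h)<\infty\}$. At a boundary point, the second term of $J_c$ has derivative $-\infty$ towards the interior, and the other terms are convex and finite. So $\nu_c$ is interior, and the derivative of $J_c$ along the simplex vanishes there. Thus $J_c(\nu)-J_c(\nu_c)$ equals the Bregman divergence of $J_c$, which is the stated sum. The second identity follows by taking $\nu=\nu_{c'}$. ∎

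**Lemma A.2.** *In round $t$, for $c=c_t$ and for $c=c^\circ$,*
$$F(c_t^+)-F(c)\ge\big(\mathrm{kl}(p_t\|Q_c(S_t))-3\xi\big)_++\beta\ln\frac1{\nu_c(A_t)}.$$

*Proof.* Apply Lemma A.1 with $c'=c_t^+$, and write $\nu^+$ and $Q^+$ for its minimizer and mixture. Since $\nu^+$ is supported on $A_t$, we have $\mathrm{KL}(\nu^+\|\nu_c)\ge-\ln\nu_c(A_t)$.

Let $e=\mathbb E_{\nu^+}e_h(S_t)$. By data processing, the other two terms sum to at least $\mathrm{kl}(Q^+(S_t)\|Q_c(S_t))+\Lambda e\ge0$. Since $|Q^+(S_t)-p_t|\le e+3\delta/2$, the claim follows from (3). ∎

**Lemma A.3 (Loss caused by a minority).** *Let $\omega\in(0,1]$, $C=8e^{2/\omega}$ and $0<m\le1/C$. For all $x,y,z\in(0,1)$,*
$$\mathrm{kl}\big(x\,\|\,(1-m)x+my\big)\le m\big[\omega\,\mathrm{kl}(y\|z)+C\,\mathrm{kl}(x\|z)\big].$$

*Proof.* Regard $x,y,z$ and $q=(1-m)x+my$ as laws on two points. Define the function $v=1-x/q$ and put $\chi=\mathbb E_qv^2$. Since $m\le1/2$, we have $|v|\le1$ and $\mathbb E_xv^2\le2\chi$. Also $\mathbb E_qv=0$ and $\mathbb E_xv=-\chi$. Therefore
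$$\mathrm{kl}(x\|q)=\mathbb E_x\ln(1-v)\le\chi,\qquad \chi/m=\mathbb E_yv-\mathbb E_xv .$$

Let $s=2/\omega\ge2$. The variational formula for relative entropy, with $e^{sv}\le1+sv+e^sv^2$, gives
$$\mathbb E_yv\le\tfrac1s\mathrm{kl}(y\|z)+\tfrac1s\ln\mathbb E_ze^{sv}\le\tfrac\omega2\mathrm{kl}(y\|z)+\mathbb E_zv+\tfrac12e^s\,\mathbb E_zv^2 .$$

Put $d=\sqrt z-\sqrt x$ and $H^2=\sum d^2\le\mathrm{kl}(x\|z)$. From $z\le2x+2d^2$ and $z-x=d^2+2d\sqrt x$ we get
$$\mathbb E_zv^2\le2\mathbb E_xv^2+2H^2,\qquad \mathbb E_zv-\mathbb E_xv\le\mathbb E_xv^2+2H^2 .$$
Combining these bounds,
$$\chi/m\le\tfrac\omega2\mathrm{kl}(y\|z)+4e^s\chi+2e^s\,\mathrm{kl}(x\|z).$$
As $4e^s\le1/(2m)$, the middle term can be absorbed on the left. This gives $\chi\le m[\omega\,\mathrm{kl}(y\|z)+4e^s\mathrm{kl}(x\|z)]$. ∎

### A.2 Proofs of Theorems 2 and 3

Erasures of the ledger divide time into *runs*. Write $\mathbb E_t$ for expectation given the history before $S_t$, and put $\nu_t=\nu_{c_t}$. Within a round, $c^\circ,w,u,r$ denote the values in force at its start.

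Let $j_t=F(c_t^+)-F(c_t)$ if the trade is stored, and $j_t=0$ otherwise. The costs carried into round $t$ are $c_t-r$. By Lemma A.1,
$$a_t:=F(c_t)-F(c_t-r)\ge\mathbb E_{\nu_t}r .$$
With $\bar u_t=\mathbb E_{\nu_t}u_h(S_t)$, condition (1) then gives
$$\mathbb E_t\bar u_t\le\frac{\kappa^2}\alpha a_t=\frac{a_t}{2\omega}. \tag{4}$$

Let $\Gamma=\sum_{t\le T}(a_t+j_t)$. Within a run this sum telescopes. It is at most the potential $\Phi$ at the end of that run, before any erasure. The gains $G_t$ of the run's stored trades also telescope, and they too sum to at most $\Phi$.

**Lemma A.4 (Budget).**
$$\mathbb E\Gamma\le\frac{(1+\alpha)K+4\kappa\xi T}{(1-\alpha)^2}.$$

*Proof.* Condition on the history at the start of a run. Consider a round of the run with $w_{h^*}(S_t)>0$.

Since $h^*\in A_t$, every $h\in A_t$ has $|R_h(S_t)-R_{h^*}(S_t)|\le2\delta$. Hence $\nu^\circ(A_t)<1/3$. Lemma A.2 gives $G_t>\beta\ge\tau$, so the trade is stored. It also gives
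$$G_t\ge\mathrm{kl}(p_t\|Q^\circ(S_t))+\beta-3\xi .$$
We have $|P_{h^*}(S_t)-p_t|\le e_{h^*}(S_t)+\delta/2$. So by (3),
$$u_{h^*}(S_t)\le G_t\mathbf 1[\text{stored}]+\Lambda e_{h^*}(S_t)+4.5\,\xi .$$
This inequality is trivial when $w_{h^*}(S_t)=0$, so it holds in every round.

By (1) and (2), $r(h^*)\le\alpha\,\mathbb E_tu_{h^*}(S_t)$ and $\mathbb E_t\Lambda e_{h^*}(S_t)\le2\kappa\xi$. The cost of $h^*$ grows by at most $r(h^*)+\Lambda e_{h^*}(S_t)$ per round. Whether round $t$ belongs to the run is known before $S_t$ arrives, so we may sum these bounds. The final costs $c$ satisfy
$$\mathbb E\,c(h^*)\le\alpha\,\mathbb E\Phi+(6.5\alpha+2)\kappa\xi T .$$

Evaluating $J_c$ at the point mass on $h^*$ gives $\Phi\le K+\beta D+c(h^*)$. In particular $\Phi$ is bounded. Since $\beta D=\alpha(K+\xi T)$ and $\alpha\le1/5$,
$$\mathbb E\Phi\le\frac{(1+\alpha)K+4\kappa\xi T}{1-\alpha}\le\frac{5\kappa\beta D}\alpha .$$

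A run that fills the ledger has $\Phi\ge n^*\tau/2\ge5\kappa\beta D/\alpha^2$. By Markov's inequality, this has conditional probability at most $\alpha$. So the $i$-th run starts with probability at most $\alpha^{i-1}$. Summing over runs proves the lemma. ∎

**Proof of Theorem 3.** For a stored trade, Lemma A.2 gives
$$\mathrm{kl}(p_t\|q_t)\le j_t+3\xi. \tag{5}$$

Now consider a discarded trade. Write $S,p,q$ for $S_t,p_t,q_t$, and put $z=Q^\circ(S)$ and $\bar e=\mathbb E_{\nu_t}e_h(S)$. We have $F(c_t^+)-F(c_t)\le G_t<\tau$. The two cases of Lemma A.2 give
$$\nu_t(A_t)\ge1-\gamma,\qquad \nu^\circ(A_t)\ge1-\gamma,\qquad \mathrm{kl}(p\|z)\le\tau+3\xi .$$

Let $O=\{h:|R_h(S)-\hat p_t|>3\delta\}$ and $m=\nu_t(O)\le\gamma$. If $h\in O$, no $h'$ with $|R_{h'}(S)-R_h(S)|\le2\delta$ lies in $A_t$. Hence $w_h(S)\ge1-3\gamma\ge1/2$ on $O$.

Let $x$ and $y$ be the $\nu_t$-averages of $P_h(S)$ conditional on $h\notin O$ and on $h\in O$, respectively. If $m=0$, take $y=x$. Then $q=(1-m)x+my$, and convexity gives
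$$m\,[\mathrm{kl}(y\|z)+\beta]\le2\bar u_t. \tag{6}$$

Moreover $|x-p|\le3.5\delta+2\bar e$. By (3), exchanging $p$ and $x$ in the first argument of $\mathrm{kl}$ costs at most $\Delta=4.5\xi+2\Lambda\bar e$. Apply Lemma A.3, noting that $mC\le\gamma C=\omega\le1$ and $C\tau=\omega\beta$:
$$\begin{aligned}\mathrm{kl}(p\|q)&\le\Delta+m\omega\,\mathrm{kl}(y\|z)+mC(\tau+3\xi+\Delta)\\&\le m\omega\,[\mathrm{kl}(y\|z)+\beta]+3\xi+2\Delta\\&\le2\omega\bar u_t+12\xi+4\Lambda\bar e .\end{aligned}$$

Combine this with (4), (5) and $\mathbb E_t\bar e\le2\kappa\delta$. In every round,
$$\mathbb E_t\,\mathrm{kl}(p_t\|q_t)\le a_t+\mathbb E_tj_t+20\kappa\xi .$$
Thus $\mathbb E[L_T]\le\mathbb E\Gamma+20\kappa\xi T$. For $\alpha\le1/5$ we have $(1+\alpha)/(1-\alpha)^2\le1+5\alpha$ and $4/(1-\alpha)^2\le7$. Lemma A.4 now gives $\mathbb E[L_T]\le(1+\varepsilon)K+27\kappa\xi T$, as claimed. Under the standard tuning, $\xi T=O(1)$. ∎

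**Proof of Theorem 2.** At most $2\Gamma/\tau$ trades are ever stored, and each contributes at most $1$. For a discarded trade, (6) gives
$$|q_t-p_t|\le m+3.5\delta+\bar e\le2\bar u_t/\beta+3.5\delta+\bar e .$$
By (4), the expected total is at most $\big(\frac2\tau+\frac1{\omega\beta}\big)\mathbb E\Gamma+6\kappa\delta T$. Lemma A.4 gives $\mathbb E\Gamma=O(\beta D)$. ∎

### A.3 Candidates and Space

**Lemma A.5.** *There is a list with $\ln|\mathcal H|=O(M^2\ln(M(B+1)/\delta))$ that approximates every law in $\mathcal P_B\cup\mathcal G$ within $\delta/4$ in total variation. Its probabilities are dyadic numbers of polynomial length, computable in polynomial space.*

*Proof.* For a pairwise law, clip the fields to $\pm(MB+\ln(16M/\delta))$. Both before and after clipping, all clipped coordinates take their preferred values with probability at least $1-\delta/16$. Conditional on that event the two laws agree, so clipping costs at most $\delta/16$. Next round all parameters to multiples of $\delta/(32M^2)$. This changes the exponent by at most $\delta/32$, and the law by at most $\delta/16$.

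For a Gaussian law, write $G_i=\langle v_i,N\rangle$ with unit vectors $v_i\in\mathbb R^M$ and a standard Gaussian vector $N$. Clip the thresholds to $\pm1/\zeta$, at cost $O(M\zeta)$. Move each $v_i$ and $k_i$ by at most $\zeta$ to grid points $v_i'$ and $k_i'$. Coordinate $i$ changes only if $|G_i-k_i|\le2\sqrt\zeta$ or $|\langle v_i-v_i',N\rangle|>\sqrt\zeta$, which has probability $O(\sqrt\zeta)$. Taking $\zeta$ to be a small multiple of $(\delta/M)^2$ makes the total cost at most $\delta/8$.

Both grids have the stated size. Their probabilities can be computed to any polynomial number of bits in polynomial space, by summing over the cube or over a fine grid for $N$. Round them to a dyadic law, at a further cost of at most $\delta/8$. ∎

**Proof of Proposition 1.** Only the space bound needs proof. We replay the ledger as a polynomial number of stages, each producing a table of at most exponential size.

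To compute $\nu_c$, start from the uniform vector $\nu^0$ on $\{c<\infty\}$. This set is decided exactly by the ledger, since $R_h(S)$ and $\hat p$ are dyadic. Iterate
$$\ln\nu^{i+1}(h)=\frac{\ln\nu^i(h)-\sum_xP_h(x)\ln Q_{\nu^i}(x)-c(h)}{1+\beta}+\text{normalizing constant}.$$
This is entropic mirror descent with step $1/(1+\beta)$. By data processing, the Bregman divergence of $J_c$ lies between $\beta\,\mathrm{KL}$ and $(1+\beta)\mathrm{KL}$. Under these two bounds, [14, Theorem 3.1] gives
$$J_c(\nu^i)-F(c)\le\frac{\beta\,\mathrm{KL}(\nu_c\|\nu^0)}{(1+\beta)^i-1}.$$
Here $\mathrm{KL}(\nu_c\|\nu^0)\le D$ and $1/\beta=O(D)$. So polynomially many iterations give $F(c)$ to any polynomial number of bits. By Lemma A.1 and Pinsker's inequality, they also give $\nu_c$ to that accuracy in $\ell_1$.

Each stage amplifies errors by at most $2^{\mathrm{poly}}$:

- One iteration is $O(1)$-Lipschitz in $(\ln\nu^i,c)$ in the supremum norm.
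- For costs finite on the same set, $\|\nu_c-\nu_{c'}\|_1\le\|c-c'\|_\infty/\beta$. To see this, apply the first identity of Lemma A.1 in both directions, add, and use Pinsker's inequality.
- By (2), $r$ is $O((1+\beta)/\delta)$-Lipschitz in $\nu^\circ$ with respect to $\ell_1$, and it is multiplied by at most $T$.

All finite table entries have magnitude at most $2^{\mathrm{poly}}$ when weights are kept as logarithms. Logarithms of sums are evaluated after subtracting the largest exponent. Polynomially many bits per entry therefore suffice.

Finally, each entry is obtained by looping over entries of earlier tables. Recompute those entries whenever they are needed. The recursion has polynomial depth and uses polynomial space at each level. ∎

### A.4 Proofs of Proposition 6 and the Corollaries

**Proof of Proposition 6.** Draw $X$ uniformly from $Z$ and let $P^*$ be the point mass at $X$. Fix the arrivals and the market maker's random choices. Its successive quotes define a law on payoff sequences, and $L_T$ is minus the log-probability of the realized sequence.

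The average of $L_T$ over $X$ is therefore at least the entropy of that sequence. This entropy equals $\mathbb E\ln(|Z|/n(X))$, where $n(X)$ counts the points of $Z$ with the same payoffs as $X$. Over the arrivals, $\mathbb E\,n(X)\le1+|Z|e^{-\zeta T}$. Jensen's inequality finishes the proof. ∎

**Proof of Corollary 4.** Convolution preserves log-concavity of sequences without internal zeros [10], so partial sums of binomial coefficients are log-concave. Thus $V$ is concave with $V(0)=0$, and $V(k)/k$ is non-increasing. Also $V(k)\le\min\{M\ln2,\,k\ln(M+1)\}$.

For the upper bound, use the standard tuning and put $k=\log_2(1/\delta)=\ell+O(\log(\ell+1))$. Let $g$ fix outcomes with at most $k$ zeros and send all others to $\mathbf 0$. An outcome with $j$ zeros is at $d_\lambda$-distance at most $2^{-j}$ from $\mathbf 0$, so $g$ is allowed. We have
$$K\le V(k)+\ln2\le(k/\ell)V(\ell)+\ln2,$$
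and Theorem 3 gives both upper bounds.

For the lower bound, put $k=\ell-\lceil\log_2(2\ell\ln(M+1))\rceil=(1-o(1))\ell$. Let $Z$ be the set of outcomes with at most $k$ zeros. For distinct $x,y\in Z$, we may assume $x_i=1$ and $y_i=0$ for some $i$. Every $S$ that contains $i$ and avoids the zeros of $x$ separates them, so $d_\lambda(x,y)\ge2^{-k-1}$.

Since $T2^{-k-1}\ge\ell\ln(M+1)\ge\ln|Z|$, Proposition 6 gives expected loss at least $V(k)-\ln2\ge(k/\ell)V(\ell)-\ln2$. ∎

**Proof of Corollary 5.** Let $H$ be the Hellinger distance between two-point laws, as in Lemma A.3. Define the pseudometric $H_\lambda$ by $H_\lambda(P,Q)^2=\sum_S\lambda_SH^2(P(S),Q(S))$.

Run LedgerMarket internally, with the standard tuning and $g$ the identity. This is possible because the reports $p_t$ do not depend on the posted quotes. Post the law $Q_t'$ nearest to $Q_t$ in $H_\lambda$ among the laws $(1-2\delta)P+2\delta U$, with $P$ on the pairwise grid of Lemma A.5. One of these is within $O(\sqrt\delta)$ of $P^*$, so
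$$H_\lambda(P^*,Q_t')\le2H_\lambda(P^*,Q_t)+O(\sqrt\delta).$$
We always have $H^2\le\mathrm{kl}$. When the likelihood ratio is at most $1/\delta$, we also have $\mathrm{kl}\le(2+\ln(1/\delta))H^2$ [3]. With (1) and Theorem 3, the expected loss is $O((M+\delta T)\ln(1/\delta))=O(M\log T)$. ∎

### A.5 Proofs of the Memory Lower Bounds

**Proof of Proposition 7.** Put $n=\binom M2$, $a=M^{-2}$ and $\sigma_i=2x_i-1$. For $s\in\{\pm1\}^n$, let $E=a\sum_{i<j}s_{ij}\sigma_i\sigma_j$ and $P_s\propto e^E$. Then $P_s\in\mathcal P_1$.

Since $|E|\le1/2$, we have $|e^E-1-E|\le E^2$. Under the uniform law, $\mathbb EE^2=a^2n\le a/2$ and $\mathbb Ee^E\le2$. Hence $s_{ij}\,\mathbb E_{P_s}\sigma_i\sigma_j\ge a/4$. The spins have mean zero, so
$$s_{ij}\big(P_s(\{i,j\})-1/4\big)\ge a/16 .$$

Each state defines a sign vector, by comparing its pair quotes with $1/4$. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of all $s$ lie within Hamming distance $n/4$ of that vector. As $2^{n/8}e^{-n/8}<1$, some $s$ is farther than $n/4$ from the vector of every state.

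Under this $P_s$, each round has pricing error at least $a/16$ with probability at least $n/(4(n+M))\ge1/12$. Pinsker's inequality gives the claim. ∎

**Proof of Proposition 8.** Name $2n$ of the events $x_1,y_1,\dots,x_n,y_n$, and fix the others at zero. For $z\in\{0,1\}^n$ with complement $\bar z$, let $P_z$ be uniform on the two outcomes $(x,y)=(z,\bar z)$ and $(\bar z,z)$. This is a Gaussian score law with correlations $\pm1$.

Every $P_z$ prices $\{x_i\}$ and $\{y_i\}$ at $1/2$, and $\{x_i,y_i\}$ at $0$. Call these $3n$ contracts *short*. Let $C_z$ be the parlay with legs $x_i$ for $z_i=1$ and $y_i$ for $z_i=0$. Then $P_z(C_{z'})=0$ unless $z'\in\{z,\bar z\}$.

For a state with law $Q$, put $I_Q=\{z:Q(C_z)\ge1/(4N)\}$. A sample of $N/4$ independent uniform points misses a given set of size at least $4m$ with probability at most $e^{-m}<2^{-m}$. So there is a set $A$ with $|A|\le N/4$ that meets every $I_Q$ of size at least $4m$.

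In each round, the adversary makes the first applicable move.

1. If a short contract is mispriced by at least $1/(8n)$, trade it. The loss is at least $1/(32n^2)\ge1/(36N)$.
2. If $|I_Q|\ge4m$, trade $C_z$ to price $0$ for some $z\in A\cap I_Q$. The loss is at least $1/(4N)$.
3. Otherwise, trade the highest-priced $C_z$ to price $0$.

In the third case, coherence gives $Q(x_i=y_i)\le1/(2n)$ for each $i$. So $y=\bar x$ with $Q$-probability at least $1/2$, and $\sum_zQ(C_z)\ge1/2$. The fewer than $4m$ members of $I_Q$ contribute at least $1/4$ to this sum. The third move therefore causes loss at least $1/(16m)$.

Stop after $T$ rounds or after $N/8$ moves of the third kind, and fill any remaining rounds with a short contract. At most $3N/8$ strings $z$ have been used. Hence some $z$ and $\bar z$ are both unused, and every report agrees with $P_z$. The total loss is at least $\min\{T/(36N),\,N/(128m)\}$. ∎
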